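# A Sharp Computational Barrier for Supremum Norm Learning Rates in Kernel Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how much of the minimax $L_\infty$-learning rate of kernel regression a feasible algorithm can guarantee. Let $p$, $\alpha\le1$ and $\beta$ be the exponents of the eigenvalue decay, the embedding property and the source condition, with $0<p<\alpha<\beta\le 2-p$. Suppose that some method attains the squared error $n^{-\rho}$, where $\frac{\beta-\alpha}{\beta+p}<\rho<\frac{\beta-\alpha}{\beta}$. Then suitably regularized least-squares attains the exponent
$$\rho^*=\frac{\beta-\alpha}{\beta-\alpha+(\beta+p)(1-\rho)}<\rho .$$
In the worst case this loss is unavoidable. For one fixed kernel and marginal distribution the minimax exponent is $\rho$, while no circuit of size $\exp(n^{\vartheta})$, for some $\vartheta>0$, exceeds $\rho^*$. Under the learning with errors assumption, the same barrier holds for polynomial time algorithms and explicitly given marginals. In contrast, for translation invariant kernels on the discrete cube with the uniform marginal, a matroid program gives the minimax error up to a factor $\log n$, and its value is attained in polynomial time from the leading spectrum.

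## 1. Introduction

Let $D=((x_i,y_i))_{i=1}^n$ consist of independent observations from a distribution $P$ on $X\times\mathbb R$ with marginal $\nu$ and conditional mean function $f_P^*$. Regularized least-squares, or the LS-SVM, estimates $f_P^*$ by
$$f_{D,\lambda}=\operatorname*{argmin}_{f\in H}\Big\{\lambda\|f\|_H^2+\frac1n\sum_{i=1}^n(y_i-f(x_i))^2\Big\},\tag{1}$$
where $H$ is a reproducing kernel Hilbert space (RKHS). Fischer and Steinwart [9] analyze (1) in norms stronger than $L_2(\nu)$ under three conditions:

(i) *eigenvalue decay*: $\mu_i\lesssim i^{-1/p}$,

(ii) *source condition*: $f_P^*\in[H]_\nu^\beta$,

(iii) *embedding property*: $[H]_\nu^\alpha\hookrightarrow L_\infty(\nu)$.

For $\beta>\alpha$ they bound the squared $L_\infty(\nu)$-error by $n^{-\rho_-}$, where $\rho_-:=\frac{\beta-\alpha}{\beta+p}$, and ask whether this is optimal.

Conditions (i)–(iii) do not determine the minimax rate in $L_\infty(\nu)$. A single function value can be estimated with the better exponent $\rho_+:=\frac{\beta-\alpha}{\beta}$, and the cost of uniformity depends on the geometry of the support of $\nu$. We therefore add the statistical difficulty itself as a fourth condition:

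(iv) *attainability*: some method, which may depend on $\nu$ in any way, has squared $L_\infty(\nu)$-error of order $n^{-\rho}$.

We then ask which rate can be guaranteed by an algorithm that one can actually run. For $p<\alpha<\beta\le2-p$ and $\rho_-<\rho<\rho_+$ the answer is $n^{-\rho^*}$, with no logarithmic factors, and $\rho^*$ lies strictly between $\rho_-$ and $\rho$.

- The LS-SVM attains $n^{-\rho^*}$ whenever (i)–(iv) hold (Theorem 3.3).
- For some kernel and marginal satisfying these conditions, no circuit of size $\exp(n^\vartheta)$ does better (Theorem 3.4). This is unconditional, but the marginal is not explicit.
- Under the learning with errors assumption, no polynomial time algorithm does better on a family of explicitly given marginals (Theorem 3.5).

Thus regression over a Hilbert ball has a polynomial gap between its statistical and computational rates in the supremum norm, and (1) lies exactly on the computational boundary. Table 1 compares these rates with earlier ones.

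| publication | conditions | exponent of the LS-SVM | matching $L_\infty$-lower rate |
|---|---|---|---|
| Smale and Zhou [18] | (ii), $1<\beta\le2$ | $\frac{\beta-1}{\beta+1}$ | none |
| Blanchard and Mücke [2] | (i), (ii), $1<\beta\le2$ | $\frac{\beta-1}{\beta+p}$ | none |
| Fischer and Steinwart [9] | (i)–(iii), $\alpha<\beta\le2$ | $\rho_-$ | none |
| this paper | (i)–(iv), ranges as above | $\rho^*$ | for all small circuits |

Table 1: Exponents for the squared $L_\infty(\nu)$-error.

Further supremum norm bounds for kernel methods use additional information on the eigenfunctions or the input space, see [4, 5, 16, 22]. Chen, Long and Wu [4] also give statistical lower bounds for general kernels.

Efficient, nearly minimax estimators over ellipsoids are known for a single functional (Donoho [7]), for Hilbert norms and related losses (Juditsky and Nemirovski [11]), and for the maximum of an explicit list of functionals [12]. Neykov [15] treats more general bodies under Euclidean loss. In our setting the list of functionals is exponentially long.

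We borrow from the hardness results for robust classification of Bubeck et al. [3] and Degwekar et al. [6] the idea of a support that is hard to recognize, in particular a noisy code. The new points are the reduction for noisy regression in Lemma 5.5 and its exact match with an upper bound for (1).

Section 2 fixes notation and Section 3 states the main results. Section 4 shows that on the discrete cube, translation invariance removes the polynomial gap in every dimension. Section 5 contains the proofs of the main results.

## 2. Preliminaries

**Setting** Throughout, $H$ is a separable RKHS with a bounded measurable kernel $k$. We write $\|\cdot\|_2$ and $\|\cdot\|_\infty$ for the norms of $L_2(\nu)$ and $L_\infty(\nu)$, and $|\cdot|$ for Euclidean norms. The $g_i$ are independent standard normal variables. Constants hidden in $\lesssim$ depend only on the exponents and constants in the assumptions.

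**Power Spaces** Let $\mu_1\ge\mu_2\ge\dots>0$ be the nonzero eigenvalues of the integral operator of $k$, with $L_2(\nu)$-orthonormal eigenfunctions $e_i$. Then $k(x,\cdot)=\sum_i\mu_ie_i(x)e_i$ for $\nu$-almost all $x$. The space $[H]_\nu^\beta$ has the norm $\|\sum_i a_ie_i\|_\beta^2=\sum_ia_i^2\mu_i^{-\beta}$. The embedding $[H]^\alpha_\nu\hookrightarrow L_\infty(\nu)$ has norm at most $A$ if and only if
$$\sum_i\mu_i^\alpha e_i^2(x)\le A^2\quad\text{for $\nu$-almost all }x,\tag{2}$$
see [19] and [9, Theorem 5.1]. We denote the population and empirical means of $k(x,\cdot)\otimes k(x,\cdot)$ by $C_\nu$ and $C_D$.

**Learning Methods** A learning method is a measurable map $(D,x)\mapsto f_D(x)$, which may also depend on an independent random seed. A circuit or algorithm computes $f_D(x)$ from the seed and from fixed binary encodings of $D$ and $x$. We do not require $f_D\in H$.

**Learning with Errors** Only Theorem 3.5 uses the following standard assumption. Regev [17] bases it on the worst-case quantum hardness of approximating lattice problems within polynomial factors.

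**(LWE)** Consider any sequence of parameters with $\ell\to\infty$, $d,q\le\ell^{O(1)}$, $q$ prime and $2\sqrt\ell\le\varsigma\le q$. Let $G\in\mathbb Z_q^{d\times\ell}$ and $v\in\mathbb Z_q^\ell$ be uniform, and let $\varepsilon$ be an $\mathcal N(0,\varsigma^2I_d)$ vector rounded to $\mathbb Z^d$, all independent. Then no randomized circuits of size $\ell^{O(1)}$ distinguish $(G,Gv+\varepsilon)$ from a uniform pair with advantage bounded away from zero.

## 3. Assumptions and Results

**Assumptions** Fix exponents $0<p\le\alpha\le1$ and $\alpha<\beta\le2$, and constants $B,\sigma,L>0$.

**3.1 Assumption (Distributions with a given marginal)**
Let $\mathfrak P(\nu)$ be the set of distributions $P$ with marginal $\nu$ such that $\|f_P^*\|_\beta\le B$ and
$$\int|y-f_P^*(x)|^m\,P(\mathrm dy|x)\le\tfrac12m!\,\sigma^2L^{m-2}$$
for all $m\ge2$ and $\nu$-almost all $x$.

The *minimax radius* $r_n(\nu)$ is the infimum of all $r$ for which some learning method satisfies $P^n(\|f_D-f_P^*\|_\infty>r)\le\frac14$ for every $P\in\mathfrak P(\nu)$.

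**3.2 Assumption (Marginal distributions)**
For $A,C,R>0$ and $\rho\in[\rho_-,\rho_+]$, let $\mathfrak N_\rho$ be the set of probability measures $\nu$ on $X$ that satisfy (2), $\mu_i\le Ci^{-1/p}$ for all $i$, and $r_n(\nu)^2\le Rn^{-\rho}$ for all $n\ge1$.

We use the abbreviations
$$\delta:=(\beta+p)\rho-(\beta-\alpha),\qquad s:=(\beta+p)(1-\rho)=\alpha+p-\delta,\qquad\lambda_n:=n^{-\frac1{\beta+p-\delta}} .$$
With $\rho^*=\frac{\beta-\alpha}{\beta+p-\delta}$ they satisfy
$$0\le\delta\le\frac{p(\beta-\alpha)}\beta<\min\{p,\beta-\alpha\},\qquad n^{-\rho^*}=\lambda_n^{\beta-\alpha}=\frac{\lambda_n^{-s}}n.\tag{3}$$
Moreover, $\rho-\rho^*=\delta(1-\rho)/(\beta+p-\delta)$, which is positive for $\rho>\rho_-$.

**Upper Rates** The mere existence of a good method improves the rate of (1).

**3.3 Theorem ($L_\infty$-Learning Rates)**
*Let $\beta+p\le2$ and $\rho\in[\rho_-,\rho_+]$. Then*
$$\lim_{\tau\to\infty}\limsup_{n\to\infty}\sup_{\nu\in\mathfrak N_\rho}\sup_{P\in\mathfrak P(\nu)}P^n\Big(\|f_{D,\lambda_n}-f_P^*\|_\infty^2>\tau n^{-\rho^*}\Big)=0.$$

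The restriction $\beta+p\le2$ holds automatically for $\beta\le1$.

**Lower Rates** The next theorem applies to any collection of methods that is not too large.

**3.4 Theorem (Unconditional Lower Rates)**
*Let $p<\alpha$ and $\rho_-<\rho<\rho_+$. There are a bounded kernel on a countable set $X$ and constants $A,C,R,c,\vartheta>0$ with the following property. For each $n$, let $\mathcal M_n$ be a finite set of learning methods with $\log|\mathcal M_n|\le\exp(n^{2\vartheta})$. The methods may also receive up to $\exp(n^{2\vartheta})$ independent unlabeled points. Then there is a single $\nu\in\mathfrak N_\rho$ such that $r_n(\nu)^2\asymp n^{-\rho}$ and*
$$\liminf_{n\to\infty}\ \min_{(D\mapsto f_D)\in\mathcal M_n}\ \sup_{P\in\mathfrak P(\nu)}\Pr\Big(\|f_D-f_P^*\|_\infty^2>c\,n^{-\rho^*}\Big)\ge\frac12 .$$

There are $2^{O(S\log S)}$ randomized Boolean circuits with at most $S$ gates and input bits. Hence $\mathcal M_n$ may contain all circuits of size $\exp(n^\vartheta)$, together with the LS-SVM. Since the minimum is taken after $\nu$ is fixed, the circuit may be designed with complete knowledge of $\nu$.

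The marginal in Theorem 3.4 comes from a probabilistic argument. Under (LWE) the barrier persists for marginals with short descriptions.

**3.5 Theorem (Lower Rates for Explicit Marginals)**
*Assume (LWE), and take the parameters, kernel and constants of Theorem 3.4. There is an explicit family of marginals $\nu_{\mathbf G}\in\mathfrak N_\rho$, indexed by sequences $\mathbf G$ of matrices, with $r_n(\nu_{\mathbf G})^2\asymp n^{-\rho}$, such that every randomized polynomial time learning method with $\mathbf G$ on an input tape satisfies*
$$\liminf_{n\to\infty}\ \sup_{\mathbf G}\sup_{P\in\mathfrak P(\nu_{\mathbf G})}\Pr\Big(\|f_D-f_P^*\|_\infty^2>c\,n^{-\rho^*}\Big)\ge\frac12 .$$

Condition (iv) implies versions of (i) and (iii). This gives a statement involving $\rho$ alone.

**3.6 Corollary (Rates without Spectral Assumptions)**
*Let $0<\beta\le1$, $0<\rho<1$ and*
$$\bar\rho:=\frac{\rho}{1+(1-\rho)^2}.$$
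*For every $H$ and $\nu$ with $r_n(\nu)^2=O(n^{-\rho})$, the suitably regularized LS-SVM attains each exponent below $\bar\rho$ on $\mathfrak P(\nu)$. For each exponent above $\bar\rho$ there are $H$, $\nu$ and $\vartheta>0$ with $r_n(\nu)^2\asymp n^{-\rho}$ such that circuits of size $\exp(n^\vartheta)$ do not attain that exponent.*

**Discussion** As an illustration, a minimax rate $n^{-1/2}$ guarantees efficient learning with every exponent below $2/5$, and in general with none above.

Letting $\rho\downarrow\rho_-$ in Theorem 3.4 shows that, for $p<\alpha$, no method can improve the exponent of [9] under (i)–(iii) alone.

The optimality of the LS-SVM is a worst-case statement over $\mathfrak N_\rho$, and the choice of $\lambda_n$ uses $\rho$. We do not claim that the LS-SVM is the best efficient method for each individual marginal.

## 4. Example: Translation Invariant Kernels

The barrier is not caused by high dimension alone. Let $X=\mathbb F_2^d$, let $\nu$ be uniform, and put $\chi_\omega(x)=(-1)^{\langle\omega,x\rangle}$. Every translation invariant kernel has the form
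$$k(x,x')=\sum_{\omega\in\Omega}\mu_\omega\chi_\omega(x)\chi_\omega(x')$$
with $\Omega\subseteq\mathbb F_2^d$ and $\mu_\omega>0$. Under the identification with $\{\pm1\}^d$, this covers dot product kernels and anisotropic Gaussian kernels. Condition (2) reads $\sum_\omega\mu_\omega^\alpha\le A^2$.

For $S\subseteq\Omega$, let $\operatorname{rk}S$ be the rank of $\{(1,\omega):\omega\in S\}$ over $\mathbb F_2$. Define
$$\Psi_n:=\max\Big\{\sum_\omega a_\omega:\ \sum_\omega a_\omega^2\mu_\omega^{-\beta}\le1,\ \ \sum_{\omega\in S}a_\omega^2\le\frac{\operatorname{rk}S}n\ \text{ for all }S\subseteq\Omega\Big\}$$
and $\Omega_n:=\{\omega:\mu_\omega^\beta\ge1/n\}$. Note that $|\Omega_n|\le A^2n^{\alpha/\beta}$.

**4.1 Theorem (Efficient Minimax Rates)**
*Assume (2) with $\alpha<\beta$. For $n\ge2$,*
$$\Psi_n/\log n\lesssim r_n(\nu)\lesssim\Psi_n,$$
*with constants independent of $d$ and $k$. Given $(\omega,\mu_\omega)_{\omega\in\Omega_n}$, a method attaining the upper bound runs in time polynomial in $n$ and $d$.*

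*Proof.* We use Lemmas 5.1 and 5.3 below. Let
$$\mathcal P=\{v\ge0:\ v(S)\le\operatorname{rk}S\text{ for all }S\},\qquad v(S):=\sum_{\omega\in S} v_\omega.$$
By Edmonds [8], $\mathcal P$ is the convex hull of the indicators of the sets $I$ with $\operatorname{rk}I=|I|$. Moreover, for $c\ge0$ the greedy algorithm gives $\max_{v\in\mathcal P}\langle c,v\rangle=\int_0^\infty\operatorname{rk}\{c>t\}\,\mathrm dt$.

Put $b^2=\sum_{\omega\notin\Omega_n}\mu_\omega^\beta$. If $b>0$, the vector $a_\omega=\mu_\omega^\beta b^{-1}\mathbf 1_{\omega\notin\Omega_n}$ satisfies $\sum a_\omega^2\mu_\omega^{-\beta}=1$ and $\sum a_\omega^2\le1/n$. Hence $b\le\Psi_n$, and $b\lesssim r_n(\nu)$ by Lemma 5.1. If $\Omega_n$ is empty, then $\Psi_n=b$ and the zero estimator proves the theorem. Otherwise, a single frequency shows in the same way that $n^{-1/2}\le\Psi_n$ and $n^{-1/2}\lesssim r_n(\nu)$.

*Upper bound.* Let $\|w\|_{\mathcal P}:=\max_{v\in\mathcal P}\sum|w_\omega|\sqrt{v_\omega}$. We claim that, for $w\ge0$,
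$$\mathbb E\Big\|\sum_\omega w_\omega g_\omega\chi_\omega\Big\|_\infty\le2\|w\|_{\mathcal P}.\tag{4}$$
Restrict to the support of $w$. A maximizer $v$ is positive there, and by first-order optimality it also maximizes $\langle c,\cdot\rangle$ for $c=w/\sqrt v$. The greedy formula then forces $v(S_t)=\operatorname{rk}S_t$ for the level sets $S_t=\{c>t\}$.

The vector $(\chi_\omega(x))_{\omega\in S_t}$ takes at most $2^{\operatorname{rk}S_t}$ values. The Gaussian maximal inequality therefore gives
$$\mathbb E\Big\|\sum_{\omega\in S_t}\sqrt{v_\omega}\,g_\omega\chi_\omega\Big\|_\infty\le2\sqrt{v(S_t)\operatorname{rk}S_t}=2v(S_t).$$
Since $w=\int_0^\infty\sqrt v\,\mathbf 1_{S_t}\mathrm dt$ and $\int_0^\infty v(S_t)\mathrm dt=\|w\|_{\mathcal P}$, integration proves (4).

The support function of an intersection of convex bodies is the infimal convolution of their support functions. Thus
$$\Psi_n=\min_w\Big\{\Big(\sum_\omega(1-w_\omega)^2\mu_\omega^\beta\Big)^{1/2}+n^{-1/2}\|w\|_{\mathcal P}\Big\}.$$
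Deleting the coordinates outside $\Omega_n$ and clipping $w$ to $[0,1]$ do not increase this objective. Linear optimization over $\mathcal P$ needs only sorting and Gaussian elimination. So the ellipsoid method [10] evaluates $\|w\|_{\mathcal P}$ to any required accuracy and finds $w\in[0,1]^{\Omega_n}$ with restricted objective at most $\Psi_n+n^{-1/2}$, in polynomial time.

Set $f_D=\sum_{\omega\in\Omega_n}w_\omega\mathbb E_D[y\chi_\omega(x)]\chi_\omega$. By Cauchy–Schwarz its bias is at most $B(\Psi_n+n^{-1/2}+b)$. By Lemma 5.3 and (4), its expected stochastic error is $\lesssim\Psi_n$.

*Lower bound.* Let $a\ge0$ attain $\Psi_n$, so that $a_\omega\le n^{-1/2}$. The frequencies outside $\Omega_n$, and those with $a_\omega\le n^{-1/2}/|\Omega_n|$, contribute at most $b+n^{-1/2}\lesssim r_n(\nu)$. The remaining ones split into $O(\log n)$ sets $S$ on which $a_0\le a_\omega\le2a_0$ for some $a_0$. It suffices to prove $a_0|S|\lesssim r_n(\nu)$.

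Put $\kappa=na_0^2|S|$. If $\kappa\le16$, apply Lemma 5.1 to $\frac{a_0}4\sum_S\chi_\omega$. Otherwise, let $(\epsilon,z)$ be uniform on $\{\pm1\}\times X$. If $\operatorname{rk}I=|I|$, the signs $\epsilon\chi_\omega(z)$, $\omega\in I$, are independent. Since $na_0^2\mathbf 1_S\in\mathcal P$, convexity gives
$$\mathbb E\exp\Big(na_0^2\sum_{\omega\in S}\big(\tfrac12\epsilon\chi_\omega(z)-\tfrac18\big)\Big)\le1,\qquad\text{so}\qquad\Pr\Big(\epsilon\sum_{\omega\in S}\chi_\omega(z)>\tfrac{|S|}2\Big)\le e^{-\kappa/8}.$$
A greedy choice now yields at least $e^{\kappa/8}$ functions $c_1a_0\epsilon\sum_S\chi_\omega(\cdot+z)$ with mutual $L_\infty$-distances at least $c_1a_0|S|/2$. Their $\beta$-norms are at most $c_1$. By (5) below, their Kullback–Leibler divergences are at most $2c_1^2\kappa/\bar\sigma^2$. For $c_1=\min\{B,\bar\sigma/8\}$, Fano's inequality [21] completes the proof. □

## 5. Proofs

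Put $\bar\sigma=\min\{\sigma,L\}$. Let $P_f$ have marginal $\nu$ and conditional distributions $\mathcal N(f(x),\bar\sigma^2)$. As shown in [9, Section 5], $P_f\in\mathfrak P(\nu)$ whenever $\|f\|_\beta\le B$, and
$$K(P_f^n,P_{f'}^n)=\frac n{2\bar\sigma^2}\|f-f'\|_2^2.\tag{5}$$

**5.1 Lemma (Two Points)**
*If $\|f\|_\beta\le1$ and $\|f\|_2^2\le1/n$, then $\|f\|_\infty\lesssim r_n(\nu)$, with a constant depending only on $B$ and $\bar\sigma$.*

*Proof.* Let $c=\min\{B,\bar\sigma/4\}$. By (5) and Pinsker's inequality, $P_{cf}^n$ and $P_{-cf}^n$ have total variation distance at most $1/4$. For $r>r_n(\nu)$, the two success events of a method with radius $r$ must therefore intersect. This gives $c\|f\|_\infty\le r$. □

### Upper Rates

The first step turns attainability into a bound on
$$W(t):=\mathbb E\Big\|\sum_{\mu_i\ge t}g_ie_i\Big\|_\infty .$$

**5.2 Lemma (Gaussian Suprema)**
*Assume (2) and $\mu_i\le Ci^{-1/p}$. There is a constant $K_0$ such that $W(t)\lesssim\sqrt n\,r_n(\nu)$ for all $0<t\le1$ and $n\ge K_0t^{-(\beta+p)}$. In particular, $W(t)\lesssim t^{-s/2}$ for $\nu\in\mathfrak N_\rho$.*

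*Proof.* The set $I=\{i:\mu_i\ge t\}$ has at most $C^pt^{-p}$ elements, and $\sum_Ie_i^2\le A^2t^{-\alpha}$. Draw $f=\bar\sigma n^{-1/2}\sum_Ig_ie_i$ and then $D\sim P_f^n$. Let $\Phi=(e_i(x_l))_{l\le n,\,i\in I}$.

For large $K_0$, each of the events $\|f\|_\beta>B$ and $\|\Phi^\top\Phi\|>2n$ has probability at most $1/10$. For the first, use $\mathbb E\|f\|_\beta^2\le\bar\sigma^2C^p/K_0$. For the second, use Lemma A.1 and the boundedness of $t^{\beta+p-\alpha}\log(2C^pt^{-p})$.

Given $D$, the coefficients of $f$ are Gaussian with covariance $\bar\sigma^2(n\,\mathrm{Id}+\Phi^\top\Phi)^{-1}$. Outside the second event this is at least $\frac{\bar\sigma^2}{3n}\mathrm{Id}$.

Take $r>r_n(\nu)$ and a method with radius $r$. The functions in $\operatorname{span}(e_i)_{i\in I}$ within distance $r$ of $f_D$ lie in a ball of radius $2r$ in that span. Lemma A.2 gives
$$\frac12<\frac34\cdot\frac9{10}-\frac1{10}\le\Pr\Big(\Big\|\sum_Ig_ie_i\Big\|_\infty\le\frac{2r\sqrt{3n}}{\bar\sigma}\Big),$$
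and the last part of that lemma yields $W(t)\lesssim\sqrt n\,r$. For the second assertion take $n=\lceil K_0t^{-(\beta+p)}\rceil$. □

**5.3 Lemma (Comparison with Gaussian Noise)**
*Assume (2). Let $P\in\mathfrak P(\nu)$ and $\eta=y-f(x)$ for a fixed $f$ with $\|f\|_\infty\lesssim1$. Suppose that $\sum_{i\in I}e_i^2\lesssim n^{1-c}$ almost surely for a fixed $c>0$. Then, for all weights $w_i$,*
$$\mathbb E\Big\|\sum_{i\in I}w_i\,(\mathbb E_D-\mathbb E_P)[\eta\, e_i(x)]\;e_i\Big\|_\infty\lesssim n^{-1/2}\,\mathbb E\Big\|\sum_{i\in I}w_ig_ie_i\Big\|_\infty .$$

*Proof.* Integration shows $|I|\lesssim n$. Write $e=(e_i)_{i\in I}$. By Gaussian symmetrization we may replace $(\mathbb E_D-\mathbb E_P)[\eta\, e(x)]$ with $\frac1n\sum_lg_l\eta_le(x_l)$, at the cost of a factor $\sqrt{2\pi}$. Given $D$, this vector is Gaussian with covariance $V/n$, where
$$V=\frac1n\sum_l\eta_l^2\,e(x_l)e(x_l)^\top .$$
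By Lemma A.2 it remains to show $\mathbb E\|V\|\lesssim1$.

The variable $\eta$ has exponential tails conditionally on $x$, uniformly in $x$. So for a large constant $K$, the summands with $|\eta_l|>K\log(2n)$ contribute an expected trace $\lesssim1$. For the other summands, apply Lemma A.1 with $v\lesssim1$ and $U\lesssim n^{1-c}\log^2(2n)$. □

*Proof of Theorem 3.3.* Write $\lambda=\lambda_n$ and $w_i=\mu_i/(\mu_i+\lambda)$. The hypotheses imply $p<1$ and $s<2$. The population solution $f_{P,\lambda}$ satisfies
$$\|f_{P,\lambda}-f_P^*\|_\infty^2\le A^2B^2\lambda^{\beta-\alpha}$$
by (2) and [9, Lemma 5.2]. In particular, $\|f_{P,\lambda}\|_\infty\lesssim1$. With $\eta=y-f_{P,\lambda}(x)$ and $\zeta=(\mathbb E_D-\mathbb E_P)[\eta\,k(x,\cdot)]$, the normal equations give
$$f_{D,\lambda}-f_{P,\lambda}=(C_\nu+\lambda)^{-1}\zeta+\big[(C_D+\lambda)^{-1}-(C_\nu+\lambda)^{-1}\big]\zeta.\tag{6}$$
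The first term equals $\sum_iw_i(\mathbb E_D-\mathbb E_P)[\eta\, e_i(x)]\,e_i$. We split it at the eigenvalue $\lambda_0:=\lambda^{(2-s)/(2-\alpha-p)}$.

*Large eigenvalues.* Since $2-\alpha-p\ge\beta-\alpha$, (3) shows
$$\alpha\,\frac{2-s}{2-\alpha-p}=\alpha+\frac{\alpha\delta}{2-\alpha-p}\le\alpha+\frac{\alpha p}\beta<\beta+\frac{\alpha p}\beta\le\beta+p-\delta.$$
Hence $\sum_{\mu_i\ge\lambda_0}e_i^2\le A^2\lambda_0^{-\alpha}\lesssim n^{1-c}$ for some $c>0$, and Lemma 5.3 applies. We have $w_i\le2^{1-j}$ whenever $\mu_i<2^{1-j}\lambda$. By Lemmas A.2 and 5.2, the expected $L_\infty$-norm of this part is therefore
$$\lesssim n^{-1/2}\sum_{j\ge0}2^{-j}W(2^{-j}\lambda)\lesssim n^{-1/2}\lambda^{-s/2}.$$

*Small eigenvalues.* By the embedding property, the expected squared $L_\infty$-norm of the other part is
$$\lesssim\frac1n\sum_{\mu_i<\lambda_0}w_i^2\mu_i^{-\alpha}\le\frac1{n\lambda^2}\sum_{\mu_i<\lambda_0}\mu_i^{2-\alpha}\lesssim\frac{\lambda_0^{2-\alpha-p}}{n\lambda^2}=\frac{\lambda^{-s}}n.$$

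*The second term of (6).* Put $h_x=(C_\nu+\lambda)^{-1/2}k(x,\cdot)$ and $\Delta=(\mathbb E_P-\mathbb E_D)[h_x\otimes h_x]$. By [9, Lemma 5.5 and (11)], $\|h_x\|_H^2\le A^2\lambda^{-\alpha}$ almost surely and $\mathbb E\|h_x\|_H^2\lesssim\lambda^{-p}$. Thus
$$\mathbb E\|(C_\nu+\lambda)^{-1/2}\zeta\|_H^2\lesssim\lambda^{-p}/n.$$

Since $p<1$, there is an $N$, polynomial in $n$, with $\sum_{i>N}\mu_i\le\lambda$. Let $\Pi$ project onto the first $N$ eigenvectors. Then
$$\mathbb E\|\Delta-\Pi\Delta\Pi\|_{\mathrm{HS}}^2\le\tfrac2n\mathbb E\big[\|h_x\|_H^2\|h_x-\Pi h_x\|_H^2\big]\le2A^2\lambda^{-\alpha}/n.$$
Applying Lemma A.1 to $\Pi\Delta\Pi$, we obtain $\mathbb E\|\Delta\|\lesssim(\lambda^{-\alpha}\log n/n)^{1/2}\to0$.

The second term of (6) equals $(C_\nu+\lambda)^{-1/2}[(\mathrm{Id}-\Delta)^{-1}-\mathrm{Id}](C_\nu+\lambda)^{-1/2}\zeta$. When $\|\Delta\|\le\frac12$, its $L_\infty$-norm is at most
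$$2A\lambda^{-\alpha/2}\,\|\Delta\|\,\|(C_\nu+\lambda)^{-1/2}\zeta\|_H .$$
In probability, and uniformly in $P$, its square is therefore of order
$$\lambda^{-2\alpha-p}n^{-2}\log n=\lambda^{\beta-\alpha}\cdot\lambda^{(\beta-\alpha-\delta)+(p-\delta)}\log n=o(\lambda^{\beta-\alpha}).$$
Markov's inequality and (3) finish the proof. □

### Lower Rates

From now on $p<\alpha$ and $\rho_-<\rho<\rho_+$. Then $\delta>0$, and $\kappa:=\frac{\beta-\alpha}\rho-\beta$ lies in $(0,p)$.

**The Kernel** For $j\ge j_0$, let $d_j=2^j$, let $q_j$ be the least prime above $d_j$, and put
$$t_j=d_j^{-1/p},\qquad m_j=d_jt_j^\alpha,\qquad a_j=t_j^{\delta/2},\qquad\varsigma_j=a_jq_j,\qquad\ell_j=\lceil t_j^{-\kappa/2}\rceil .$$
Note that $q_j\le2d_j$ and $\varsigma_j\ge\sqrt{d_j}$. Choose $j_0$ so large that $\sum_jm_j\le1$, and that $a_j\le\frac12$ and $\varsigma_j\ge2\sqrt{\ell_j}$ for all $j\ge j_0$. We omit the index $j$ when it is fixed.

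Let $X$ be the disjoint union of a point $o$ and the sets $X_j=\mathbb Z_q^d$. For $z\in X_j$ define
$$\psi(z)=\sqrt2\,\big(\cos(2\pi z_i/q),\ \sin(2\pi z_i/q)\big)_{i\le d}\in\mathbb R^{2d}.$$
Then
$$|\psi(z)|^2=2d,\qquad|\psi(z+\varepsilon)-\psi(z)|\le9|\varepsilon|/q\quad(\varepsilon\in\mathbb Z^d).\tag{7}$$
Put $\varphi_j=m_j^{-1/2}\psi$ on $X_j$ and $\varphi_j=0$ elsewhere, so that $|\varphi_j|^2=2t_j^{-\alpha}$ on $X_j$. The kernel is
$$k(x,x')=\sum_jt_j\langle\varphi_j(x),\varphi_j(x')\rangle .$$
It is bounded by 2.

**The Marginals** Call $G\in\mathbb Z_q^{d\times\ell}$ *admissible* if its rows are nonzero and pairwise distinct up to sign. A *code* in $X_j$ consists of an admissible $G$ and shifts $u_1,\dots,u_M\in X_j$ with $M\le2^\ell$. Its *codewords* are the points $u_l+Gv$. Let $\nu_j$ be the law of
$$u_J+Gv+\varepsilon,$$
where $J$, $v$ and $\varepsilon$ are independent, $J$ and $v$ are uniform, and $\varepsilon$ is a rounded $\mathcal N(0,\varsigma^2I_d)$ vector conditioned on $|\varepsilon|\le3\varsigma\sqrt d$. Given a code for every $j$, set $\nu=\sum_jm_j\nu_j$ and put the remaining mass on $o$.

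**5.4 Lemma (Statistical Rate)**
*There are $A,C,R$ such that $\nu\in\mathfrak N_\rho$ and $r_n(\nu)^2\asymp n^{-\rho}$ for every choice of codes.*

*Proof.* By admissibility, $2z_i$ and $z_i\pm z_{i'}$ for $i\neq i'$ are uniform on $\mathbb Z_q$ under $\nu_j$. So the coordinates of all $\varphi_j$ are orthonormal in $L_2(\nu)$, and $t_j$ is an eigenvalue of multiplicity $2d_j$. This gives $A^2=2$ and $C=4^{1/p}$.

Write $f_P^*=\sum_j\langle\theta_j,\varphi_j\rangle$, where $|\theta_j|^2\le B^2t_j^\beta$, and put $\hat\theta_j=\mathbb E_D[y\varphi_j(x)]$. Then $\mathbb E|\hat\theta_j-\theta_j|^2\lesssim d_j/n$.

Let $Z_j$ be the maximum of $|\langle\hat\theta_j-\theta_j,\varphi_j(u)\rangle|$ over the codewords $u$. The logarithm of their number is $\lesssim t_j^{-\kappa}$. The function $\langle\varphi_j(\cdot),\varphi_j(u)\rangle$ has supremum norm and second moment at most $2t_j^{-\alpha}$. Bernstein's inequality and a union bound give
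$$\mathbb EZ_j^2\lesssim t_j^{-\kappa-\alpha}/n\qquad\text{whenever }t_j^{-\kappa-\alpha}\le n.$$

For $x$ in the support of $\nu_j$, choose a codeword $u(x)$ that differs from $x$ by an integer vector of length at most $3\varsigma\sqrt d$. By (7), $|\varphi_j(x)-\varphi_j(u(x))|^2\lesssim t_j^{\delta-\alpha}$. Set $f_D(o)=0$, and define $f_D$ on $X_j$ as follows.

| range of $t=t_j$ | $f_D(x)$ | order of the expected squared supremum error |
|---|---|---|
| $t<n^{-1/(\beta+\kappa)}$ | $0$ | $t^{\beta-\alpha}$ |
| $n^{-1/(\beta+\kappa)}\le t<n^{-1/(\beta+p)}$ | $\langle\hat\theta_j,\varphi_j(u(x))\rangle$ | $t^{-\kappa-\alpha}/n+t^{\beta+\delta-\alpha}$ |
| $t\ge n^{-1/(\beta+p)}$ | $\langle\hat\theta_j,\varphi_j(x)\rangle$ | $t^{-\kappa-\alpha}/n+t^{-s}/n$ |

The last column follows by splitting $\varphi_j(x)$ into $\varphi_j(u(x))$ and the remainder, and applying Cauchy–Schwarz to the remainder. Summing over $j$ gives geometric series. Each is $\lesssim n^{-\rho}$, because
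$$\beta-\alpha=(\beta+\kappa)\rho,\qquad\beta+\delta-\alpha=(\beta+p)\rho,\qquad s=(\beta+p)(1-\rho).$$
Hence $r_n(\nu)^2\lesssim n^{-\rho}$.

Conversely, the support contains $u+\{0,\lfloor\varsigma\rfloor\}^d$ for any codeword $u$. Maximizing coordinatewise over this set gives $W(t_j)\gtrsim m_j^{-1/2}d_ja_j=t_j^{-s/2}$. Lemma 5.2 with $t_j\asymp n^{-1/(\beta+p)}$ yields $r_n(\nu)^2\gtrsim n^{-\rho}$ for large $n$. □

The method in this proof has to decode $x$ to $u(x)$. We now show that any method which beats $n^{-\rho^*}$ must at least distinguish $\nu_j$ from the uniform distribution.

**A Guessing Game** For large $n$, let $j$ be the least index with $t_j\le\lambda_n$. Put
$$c_0=\min\{B^2,\bar\sigma^2/288\},\qquad b^2=\tfrac12c_0t^{\beta+p},\qquad\sigma_n^2=\frac{\bar\sigma^2}{4n},\qquad f_z=b\langle\psi(z),\varphi_j\rangle .$$
For all $z\in X_j$ we have $\|f_z\|_\beta^2=c_0$ and $f_z(z)=h$, where $h^2=2c_0t^{\beta-\alpha}\asymp n^{-\rho^*}$. Since $n\le t^{-(\beta+p-\delta)}$,
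$$b/\sigma_n\le a/12.\tag{8}$$

The game receives a learning method, inputs $x_1,\dots,x_n$, possibly unlabeled points, and a *challenge* $z\in X_j$. Its rules do not refer to the codes. Let $\Phi$ have rows $\varphi_j(x_l)$. If $\|\Phi^\top\Phi\|>2n$, a fair coin decides the game. Otherwise:

1. Draw a fair bit $\iota$. If $\iota=1$, put $z'=z$. If $\iota=0$, draw $z'$ uniformly from $X_j$.
2. Put $T=b\psi(z')+\sigma_ng$ with $g\sim\mathcal N(0,I_{2d})$. Generate the labels $y=\Phi T+\xi$ with independent $\xi\sim\mathcal N(0,\bar\sigma^2I_n-\sigma_n^2\Phi\Phi^\top)$.
3. If $\iota=1$, put $x=z$. If $\iota=0$, identify $\mathbb Z_q$ with $\{0,\dots,q-1\}$, let $F_i$ be the conditional distribution function of $z_i'$ given $T$, and put
$$x^{(i)}=\min\{r:F_i(r)>(z_i+U_i)/q\},\qquad x=(x^{(i)})_{i\le d},$$
where the $U_i$ are independent and uniform on $[0,1)$.
4. Guess $\iota=1$ if $f_D(x)>h/2$, and $\iota=0$ otherwise. The game is won if the guess is correct.

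For $\iota=1$, the query point is correlated with the data because the target peaks there. For $\iota=0$, step 3 creates the same correlation by moving an unrelated point slightly in the direction of the noise.

**5.5 Lemma (Reduction)**

(i) *If $z$ is uniform and independent of the method and all inputs, the winning probability is $\frac12$.*

(ii) *Fix the codes. Draw the inputs from $\nu$ and the challenge from $\nu_j$, independently. If the method satisfies $\|f_D-f_P^*\|_\infty\le h/4$ with probability at least $\varpi$ for every $P\in\mathfrak P(\nu)$, the winning probability is at least $\varpi-o(1)$. The $o(1)$ is uniform in the codes and the method.*

*Proof.* (i) For both values of $\iota$, the point $z'$ is uniform, so $T$ has the same law. The posterior of $z'$ given $T$ is a product measure. For $\iota=1$, the point $x=z'$ has this conditional law. For $\iota=0$, the variables $(z_i+U_i)/q$ are independent, uniform and independent of $T$, so $x$ has the same conditional law. The labels are generated from $T$ by the same rule in both cases. Hence the guess is independent of $\iota$.

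(ii) Since $t^{-\alpha}\log d/n\to0$, Lemma A.1 shows that $\|\Phi^\top\Phi\|\le2n$ with probability $1-o(1)$. On this event, given $z'$ and the inputs, $y\sim\mathcal N(b\Phi\psi(z'),\bar\sigma^2I_n)$. This is the law of the labels under $P_{f_{z'}}$. So $\|f_D-f_{z'}\|_\infty\le h/4$ with probability at least $\varpi-o(1)$. As $X$ is countable, the bound then holds at every point of positive mass.

If $\iota=1$, this gives $f_D(x)\ge3h/4$, and the guess is correct. For $\iota=0$ it suffices to show that, with probability $1-o(1)$, the point $x$ has positive mass and $|f_{z'}(x)|\le h/8$.

Let $T_i\in\mathbb R^2$ be the $i$-th pair of coordinates of $T$, and put $v_i=\sqrt2\,b|T_i|/\sigma_n^2$. The posterior weights of $z_i'$ are proportional to numbers in $[e^{-v_i},e^{v_i}]$. Each weight is thus at least $e^{-2v_i}/q$, and
$$|F_i(r)-(r+1)/q|\le2v_i\quad\text{for all }r.$$
Consequently $|x^{(i)}-z_i|\le1+2qv_i$. With probability $1-o(1)$ we have $|T|\le2\sigma_n\sqrt d$, and then (8) gives
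$$|x-z|\le\sqrt d+4\sqrt2\,q\sqrt d\,\frac b{\sigma_n}\le\varsigma\sqrt d.\tag{9}$$

The noise vector of the challenge has length at most $2\varsigma\sqrt d$ with probability $1-o(1)$. By (9), $x$ then differs from a codeword by an integer vector of length at most $3\varsigma\sqrt d$. So $x$ has positive mass.

Finally, $z'$ is uniform and independent of $z$, so $\mathbb E\langle\psi(z'),\psi(z)\rangle^2=2d$. By (7) and (9),
$$\frac{|f_{z'}(x)|}h=\frac{|\langle\psi(z'),\psi(x)\rangle|}{2d}\le\frac{|\langle\psi(z'),\psi(z)\rangle|}{2d}+7a,$$
which tends to zero in probability. □

*Proof of Theorem 3.4.* Put $\vartheta=\kappa/(8(\beta+p-\delta))$, so that $\ell_j\ge n^{4\vartheta}$ for the index $j$ of the game. In every block, take the admissible matrix with rows $(1,i,0,\dots,0)$, $i=1,\dots,d$, and $M=2^\ell$ independent uniform shifts.

Add the zero method to $\mathcal M_n$; it wins with probability $\frac12$. Given all shifts, let $\frac12+\mathrm{adv}_n$ be the largest winning probability over $\mathcal M_n$ in the situation of Lemma 5.5(ii). Then $\mathrm{adv}_n\ge0$.

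Condition on the shifts outside $X_j$. Let $S$ consist of a maximizing method and all $N\le n+\exp(n^{2\vartheta})$ labeled and unlabeled inputs. Once it is known which inputs fall outside $X_j$, their values are independent of $u_1,\dots,u_M$. Since the shifts are independent, the mutual informations satisfy
$$\sum_{l=1}^MI(u_l;S)\le I(u_1,\dots,u_M;S)\le\log|\mathcal M_n|+N\log(1+q^d)=:\Lambda_n .$$

The index $J$ of the challenge is independent of $S$ and the shifts. By convexity and Pinsker's inequality, the law of $(S,u_J)$ is within total variation distance $(\Lambda_n/2M)^{1/2}$ of the law of $S$ paired with an independent uniform point. Adding the independent vector $Gv+\varepsilon$ preserves this bound. Lemma 5.5(i) now gives
$$\mathbb E\,\mathrm{adv}_n\le(\Lambda_n/2M)^{1/2}.$$

The right-hand side is summable in $n$, because $M\ge2^{n^{4\vartheta}}$. Hence $\mathrm{adv}_n\to0$ for almost all shifts. Fix such a choice. By Lemma 5.5(ii), every method in $\mathcal M_n$ has error greater than $h/4$ with probability at least $\frac12-o(1)$ for some $P\in\mathfrak P(\nu)$. Since $h^2\asymp n^{-\rho^*}$, the theorem follows together with Lemma 5.4. □

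*Proof of Theorem 3.5.* For a sequence $\mathbf G=(G_j)$ of admissible matrices, let $\nu_{\mathbf G}$ be the marginal with $M=1$ and $u_1=0$ in every block. Lemma 5.4 applies to it.

Suppose that the assertion fails. Then there are $\epsilon>0$ and infinitely many $n$ for which the method has error at most $h/4$ with probability at least $\frac12+\epsilon$, for all $\mathbf G$ and $P$. For these $n$, the parameters $(\ell,d,q,\varsigma)$ of the game satisfy the conditions of (LWE), and $n\le\ell^{O(1)}$.

Given a pair $(G,z)$, set $G_j=G$ and use the explicit matrices of the previous proof in the other blocks. Draw $n$ inputs from $\nu_{\mathbf G}$, play the game with challenge $z$, and accept if it is won. We toss a fair coin instead in two cases:

- $G$ is not admissible. This has probability at most $2d^2q^{-\ell}=o(1)$.
- Some input lies in a block of dimension above $n^K$. This has probability $\lesssim n^{1-K(\alpha/p-1)}=o(1)$ for a large constant $K$.

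For a uniform pair, the acceptance probability is $\frac12$ by Lemma 5.5(i). For $z=Gv+\varepsilon$, the law of $z$ given $G$ differs from $\nu_j$ only by conditioning on an event of probability $1-o(1)$. By Lemma 5.5(ii), the acceptance probability is then at least $\frac12+\epsilon-o(1)$.

It remains to check that finite precision suffices. The procedure uses polynomially many Gaussian and uniform variables, elementary functions, and the square root of a well-conditioned matrix. The thresholds $2n$ and $h/2$ tolerate a small constant relative error. All other discontinuous steps round or compare random variables with polynomially bounded densities, and the method reads only polynomially many bits of each label. Working with polynomially many bits therefore changes the acceptance probabilities by $o(1)$. The resulting circuits contradict (LWE). □

*Proof of Corollary 3.6.* For small $t$, put $n=\lceil t^{-\beta}\rceil$. Every $f\in\operatorname{span}\{e_i:t\le\mu_i<2t\}$ with $\|f\|_2^2\le1/n$ has $\|f\|_\beta\le1$. Lemma 5.1, applied to a countable dense set of such $f$, gives
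$$\sum_{t\le\mu_i<2t}e_i^2\lesssim n\,r_n(\nu)^2\lesssim t^{-\beta(1-\rho)}\quad\text{almost surely}.$$
The finitely many remaining eigenfunctions are bounded, because $k$ is bounded.

Let $0<\rho'<\rho$ and $\alpha=\beta(1-\rho')$. Summing over dyadic $t$ proves (2). Integrating (2) gives the eigenvalue decay with $p=\alpha$. Hence $\nu\in\mathfrak N_{\rho'}$ for suitable constants, where $\rho'=\rho_+$. Theorem 3.3 yields the exponent
$$\frac{\rho'}{\rho'+(2-\rho')(1-\rho')}=\frac{\rho'}{1+(1-\rho')^2},$$
which tends to $\bar\rho$ as $\rho'\uparrow\rho$.

For the converse, take $p<\alpha<\beta(1-\rho)$, both close to $\beta(1-\rho)$. Then $\rho_-<\rho<\rho_+$, and $\rho^*$ is arbitrarily close to $\bar\rho$. Apply Theorem 3.4. □

## A. Appendix

**A.1 Lemma (Matrix Bernstein Inequality, see [20, Theorem 6.1.1])**
*Let $h,h_1,\dots,h_n$ be i.i.d. in $\mathbb R^N$ with $|h|^2\le U$ and $\|\mathbb Ehh^\top\|\le v$. Then*
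$$\mathbb E\Big\|\frac1n\sum_lh_lh_l^\top-\mathbb Ehh^\top\Big\|\le\sqrt{\frac{2vU\log(2N)}n}+\frac{U\log(2N)}{3n}.$$

**A.2 Lemma (Gaussian Comparison, see [1] and [13, Section 3.1])**
*Let $\xi,\xi'$ be centered Gaussian vectors in a finite-dimensional normed space with $\operatorname{Cov}\xi\preceq\operatorname{Cov}\xi'$. Then $\mathbb E\|\xi\|\le\mathbb E\|\xi'\|$, and $\Pr(\|\xi'-u\|\le r)\le\Pr(\|\xi\|\le r)$ for all $u$ and $r$. If $\Pr(\|\xi\|\le r)\ge\frac12$, then $\mathbb E\|\xi\|\le Kr$ for a universal constant $K$.*
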